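\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}

\begin{document}

\title[Optimal nonlinear prediction]{Optimal nonlinear prediction of locally stationary linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
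Auto-regression predicts a time varying autoregressive process with $\beta$-H\"older coefficients at the rate $T^{-2\beta/(2\beta+1)}$. For a general locally stationary linear process the best predictor is nonlinear, and auto-regression does not converge to it. We determine the minimax rate at which it can be reached. The rate is governed by the entropy that an innovation gains when a small Gaussian noise is added to it. For bounded innovations, the classical rate holds if and only if their Fisher information is finite. It becomes $T^{-\beta/(\beta+1)}$ for the uniform law, and no predictor is uniformly consistent if the law has an atom. When the innovation density is unknown and its square root is $s$-H\"older, the minimax rate is $T^{-2\gamma/(2\gamma+1)}$ with $\gamma=\min(\beta,s,\beta s)$. One predictor, without tuning parameters, attains it for all $\beta$ and $s$.
\end{abstract}

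\maketitle

\section{Introduction}

Seismic traces, speech and economic series are often modelled as an i.i.d.\ noise passed through a linear filter. Over a long record the filter drifts, and the locally stationary linear processes of Dahlhaus \cite{Dah} describe this situation. A forecaster who does not know the filter would like to do almost as well as one who does, that is, almost as well as the conditional expectation of the next value given the past.

This problem is solved for time varying autoregressive (TVAR) processes. If the coefficients are $\beta$-H\"older and $T$ is the sample size, the minimax excess risk is of order $T^{-2\beta/(2\beta+1)}$. Rate-optimal estimators of the coefficients were found by Moulines, Priouret and Roueff \cite{MPR} for $\beta\le2$, and by Roueff and S\'anchez-P\'erez \cite{RS} for all $\beta$. The lower bound for prediction and the adaptation to $\beta$ are in \cite{GRS}. These upper bounds use the law of the innovations only through its moments. Beyond the TVAR model, the results of \cite{RS} compare the forecaster with the best \emph{linear} predictor. The later theory of Kley, Preu\ss\ and Fryzlewicz \cite{KPF}, Dette and Wu \cite{DW} and Ding and Zhou \cite{DZ}, in which the order may diverge, also concerns linear prediction.

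The error decomposition of \cite[Section~2.3]{RS} contains one more term, the distance between the best linear predictor and the conditional expectation. When the noise is not Gaussian and the filter is not minimum phase, this term does not in general vanish as the order grows, see Rosenblatt \cite{Ros}. For a known stationary model, the error of the conditional expectation was studied by Kanter \cite{Kan} and by Shepp, Slepian and Wyner \cite{SSW}. Methods for computing or approximating the nonlinear forecast can be found in \cite{BH,LLS,DPT}. We are not aware of any minimax result for it, even in the stationary case.

We make two contributions. The first is the minimax rate for a given innovation law. Let $\Delta(\delta)$ be the increase of the differential entropy of an innovation when an independent $\mathcal N(0,\delta^2)$ variable is added to it. For every bounded law, the excess risk over the conditional expectation can be made of order
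\[
\inf_{1/T\le\delta\le1}\big\{\Delta(\delta)+\delta^{-1/\beta}/T\big\}\;,
\]
and this order is optimal under a mild regularity condition on $\Delta$. Without that condition, we identify exactly the laws for which each polynomial rate is attainable. In particular, the TVAR rate is attainable if and only if the Fisher information is finite. Irregular innovations make the coefficients easier to estimate, see Gruber and Jirak \cite{GJ}. Here they make optimal prediction harder. The second contribution concerns an unknown law. Not knowing it costs nothing when $\beta\le1$, and we find the exact cost over H\"older classes of densities for all $\beta$.

The upper bounds follow the mixture method of Yang and Barron \cite{YB}. What has to be added is a bound on the divergence between two filtered noises that requires neither a causal inverse nor a smooth density. The lower bounds rely on a symmetry which hides the sign of a small noncausal coefficient, whatever the law of the noise. As in \cite{GRS}, the risk is averaged over time. Our predictors are explicit, but we make no claim of computational efficiency. For unbounded innovations we obtain the rate only up to a factor $T^{o(1)}$.

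Section~\ref{sec:setting} describes the model, the risk and the predictors. The results are stated in Section~\ref{sec:main} and applied to time varying ARMA processes in Section~\ref{sec:arma}. The appendices contain the proofs.

\section{General setting}\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_2$ for $L^2$ norms. The Kullback--Leibler divergence is $\KL(P,Q)$, and $H^2(P,Q)=\int(\sqrt{\rmd P}-\sqrt{\rmd Q})^2\le\KL(P,Q)$. In these expressions a random variable or a density stands for its law. The differential entropy is denoted by $h$, with $h=-\infty$ in the absence of a density. The Fisher information of a density $p$ is $I=4\|(\sqrt p)'\|_2^2$, and $I=\infty$ if there is no such derivative or no density. Finally, $\beta_1=\min(1,\beta)$.

\subsection{Main definitions}
For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $\Lambda(\beta,L)$ be the set of $k$ times differentiable $f:\R\to\R$ such that
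\[
\max_{0\le i\le k}\|f^{(i)}\|_\infty+\sup_{0<|u-u'|<1}\frac{|f^{(k)}(u)-f^{(k)}(u')|}{|u-u'|^{\beta-k}}\le L\;.
\]
We fix $\beta>0$, $r>\beta+1$, $R\ge1$ and $0<f_-<1/(2\pi)$, and set $\psi_j=R(1+|j|)^{-r}$.

\begin{definition}[Locally stationary linear process]
Let $\cA_T$ be the set of real arrays $\bm a=(a_{t,T}(j))_{1\le t\le T,\,j\in\Z}$ for which there are functions $a_j\in\Lambda(\beta,\psi_j)$ such that, for all $t,j,u,\lambda$,
\begin{equation}\label{eq:class}
|a_{t,T}(j)-a_j(t/T)|\le\psi_jT^{-\beta_1}\;,\qquad
f(u,\lambda):=\frac1{2\pi}\Big|\sum_ja_j(u)\rme^{-\mathrm ij\lambda}\Big|^2\ge f_-\;.
\end{equation}
The process with filter $\bm a\in\cA_T$ and innovation law $\mu$ is
\[
X_{t,T}=\sum_{j\in\Z}a_{t,T}(j)\,\xi_{t-j}\;,\qquad1\le t\le T\;,
\]
where the $\xi_t$ are i.i.d.\ with law $\mu$, mean $0$ and variance $1$.
\end{definition}

This is the time domain form of the model of \cite{Dah}, with the approximation error and the spectral lower bound used in \cite{RS}. The filter need not be causal or have a causal inverse. From now on we write $X_t$ for $X_{t,T}$.

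\begin{example}\label{ex:leak}
Let $X_t=\xi_t+b(\xi_{t+1}-\xi_{t+2})$ with $b>0$ small and uniform innovations. After relabelling the noise, this is a causal MA(2) process. Its best linear predictor has variance $O(b^2)$. However, with a probability of order $b$, the value $X_{t-1}$ falls outside the support of $\mu$, and it then reveals the sign of $\xi_t-\xi_{t+1}$. A linear predictor cannot exploit this event.
\end{example}

\subsection{Statement of the problem}
A predictor is a sequence $\widehat X=(\widehat X_t)_{1\le t\le T}$ in which $\widehat X_t$ is a measurable function of $X_1,\dots,X_{t-1}$. The best one is
\[
X_t^*=\E[X_t\mid X_1,\dots,X_{t-1}]\;,
\]
and it depends on $(\bm a,\mu)$. The excess risk of $\widehat X$ is
\[
\cR_T(\widehat X;\bm a,\mu)=\frac1T\sum_{t=1}^T\E\big[(X_t-\widehat X_t)^2-(X_t-X^*_t)^2\big]=\frac1T\sum_{t=1}^T\E\big[(\widehat X_t-X^*_t)^2\big]\;.
\]
For a set $\mathcal D$ of laws, the minimax risk is
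\[
\cR_T^*(\mathcal D)=\inf_{\widehat X}\ \sup_{\bm a\in\cA_T,\ \mu\in\mathcal D}\cR_T(\widehat X;\bm a,\mu)\;.
\]
We write $\cR_T^*(\mu)$ when $\mathcal D=\{\mu\}$, that is, when the law is known.

\subsection{Mixture predictors}\label{sec:pred}
We mix over countably many filters and densities. Each of them is described by a finite sequence of integers $(n_i)$, whose \emph{length} is $\len=\sum_i2\log(3+|n_i|)$. In each family below, no description is the beginning of another one. Hence $\rme^{-\len}$ sums to at most $1$ over the family.

Take $k\ge0$, $m\ge1$, $\ell\in\Z$ and integers $z_0,\dots,z_{m+k}$. Define $g$ on $[0,1]$ as follows. On $[i/m,(i+1)/m)$, it is the polynomial of degree at most $k$ equal to $2^{-\ell}z_j$ at $j/m$ for $j=i,\dots,i+k$. We describe $g$ by $k,m,\ell,z_0,\dots,z_k$, followed by the $m$ finite differences of order $k+1$ of $(z_j)$. Let $\mathcal G$ be the family so obtained. A \emph{candidate filter} is a sequence $\bm g=(g_{-J},\dots,g_J)$ in $\mathcal G$, described by $J$ and by the descriptions of its terms.

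For a density $q$, let $Q_{\bm g,q}$ be the law of $\big(\sum_{|j|\le J}g_j(t/T)\zeta_{t-j}\big)_{1\le t\le T}$, where the $\zeta_t$ are i.i.d.\ with density $q$. Given a family $\mathcal Q$ of densities, let $\bar Q$ be the probability proportional to
\[
\sum_{\bm g}\sum_{q\in\mathcal Q}\rme^{-\len(\bm g)-\len(q)}\,Q_{\bm g,q}\;.
\]
Let $\bar Q_t$ be the conditional law, under $\bar Q$, of the $t$-th coordinate given the previous ones. With $\bar X_t=\max_{s\le t}|X_s|$ and $\bar X_0=0$, we predict $X_t$ by
\begin{equation}\label{eq:pred}
\int\max\big(-\bar X_{t-1},\min(x,\bar X_{t-1})\big)\;\bar Q_t(\rmd x\mid X_1,\dots,X_{t-1})\;.
\end{equation}
Clipping at a data-driven level is a standard device in sequential regression, see \cite{Ger}.

We use two families $\mathcal Q$. Let $\mu_\tau$ denote the convolution of $\mu$ with the Laplace density $(2\tau)^{-1}\rme^{-|x|/\tau}$. The predictor $\widehat X^\mu$ uses the densities $\mu_{2^{-\ell}}$, described by $\ell\in\Z$. The predictor $\widetilde X$ uses the densities proportional to
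\begin{equation}\label{eq:dens}
\big(\max(g^{[n]}(x),0)+2^{-\ell}\rme^{-|x|}\big)^2\;,\qquad g^{[n]}(x)=g\Big(\frac{x+n}{2n}\Big)\mathbf 1_{\{|x|\le n\}}\;,
\end{equation}
described by $n\ge1$, $\ell\in\Z$ and $g\in\mathcal G$. Thus $\widehat X^\mu$ depends only on $\mu$ and $T$, and $\widetilde X$ depends only on $T$.

\section{Main results in the general framework}\label{sec:main}

\subsection{Additional notation and assumptions}
Except in Theorem~\ref{th:unbounded}, we work under the following assumption.
\begin{itemize}
\item[\textsf{(I)}] The law $\mu$ has mean $0$ and variance $1$, and is supported in $[-B,B]$.
\end{itemize}
Note that $B\ge1$. Let $\xi\sim\mu$ and $Z\sim\mathcal N(0,1)$ be independent. The \emph{entropy increment} and the \emph{Hellinger modulus} of $\mu$ are
\[
\Delta(\delta)=h(\xi+\delta Z)-h(\xi)\in(0,\infty]\;,\qquad\omega(\delta)=\sup_{|x|\le\delta}H^2(\xi,\xi+x)\;.
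\]
The second is usually easier to compute. The next lemma, proved in Appendix~\ref{app:lemmas}, relates them.

\begin{lemma}\label{lem:moduli}
Under \textsf{(I)}, there are absolute constants $c,C>0$ such that, for $0<\delta\le1/2$,
\[
c\,\omega(\delta)\le\Delta(\delta)\le C\int_0^\delta\omega(\tau)\,\frac{\rmd\tau}\tau\;.
\]
\end{lemma}

One of our results uses a regularity condition on $\Delta$.
\begin{itemize}
\item[\textsf{(D)}] There is $D>1$ such that $2\Delta(\delta)\le\Delta(D\delta)<\infty$ for all small $\delta$.
\end{itemize}
If $\omega(\delta)\asymp\delta^\alpha\log^m(1/\delta)$ as $\delta\to0$, with $\alpha>0$, then Lemma~\ref{lem:moduli} gives $\Delta\asymp\omega$, and \textsf{(D)} holds. Our bounds are expressed through
\[
r_T(\mu,\beta)=\inf_{1/T\le\delta\le1}\Big\{\Delta(\delta)+\frac{\delta^{-1/\beta}}T\Big\}\;.
\]

\subsection{Bounds of the prediction risk}

\begin{theorem}\label{th:upper}
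There is a constant $C$, depending only on $\beta,r,R,f_-$ and $B$, such that for all $\mu$ satisfying \textsf{(I)}, all $T\ge1$ and all $\bm a\in\cA_T$,
\[
\cR_T(\widehat X^\mu;\bm a,\mu)\le C\,r_T(\mu,\beta)\qquad\text{and}\qquad\cR_T(\widetilde X;\bm a,\mu)\le C\,r_T(\mu,\beta_1)\;.
\]
\end{theorem}

\begin{theorem}\label{th:lower}
Under \textsf{(I)} and \textsf{(D)}, we have $\cR_T^*(\mu)\asymp r_T(\mu,\beta)$ as $T\to\infty$.
\end{theorem}

See Appendices~\ref{app:upper} and~\ref{app:lower} for the proofs. When $\beta\le1$, the predictor $\widetilde X$ therefore attains, for each of these laws, the best rate available to a forecaster who knows the law.

The next result requires no regularity of $\mu$. For $0<\alpha\le2$, set
\[
\kappa=\kappa(\alpha,\beta)=\min\Big(1,\frac\beta{\alpha\beta+1}\Big)\;.
\]

\begin{theorem}\label{th:iff}
Let $\mu$ satisfy \textsf{(I)} and let $0<\alpha\le2$. Then
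\[
\cR_T^*(\mu)=O(T^{-\alpha\kappa})\quad\text{if and only if}\quad\omega(\delta)=O(\delta^\alpha)\;.
\]
In particular, $\cR_T^*(\mu)=O(T^{-2\beta/(2\beta+1)})$ if and only if $\mu$ has finite Fisher information. If $\mu$ has an atom, then $\liminf_T\cR^*_T(\mu)>0$.
\end{theorem}

We now turn to an unknown law. Let $\mathcal D(s,L,B)$ be the set of laws that satisfy \textsf{(I)} and have a density $p$ with $\sqrt p\in\Lambda(s,L)$.

\begin{theorem}\label{th:unknown}
Let $s>0$, $B\ge2$ and $\gamma=\min(\beta,s,\beta s)$. If $L$ is larger than a constant depending only on $s$, then
\[
\cR_T^*(\mathcal D(s,L,B))\asymp T^{-2\gamma/(2\gamma+1)}\;,
\]
and $\widetilde X$ attains this rate.
\end{theorem}

\begin{remark}
For $s\le1<\beta$, the rate is $T^{-2s/(2s+1)}$. It is slower than the rate that $\widehat X^\mu$ achieves on the same class. So $\beta_1$ cannot be replaced by $\beta$ in Theorem~\ref{th:upper}, for any predictor that does not know $\mu$. The lower bound $T^{-2s/(2s+1)}$ is proved with a fixed stationary filter, for every $s$.
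\end{remark}

The exponent does not change for unbounded innovations under the moment assumption of \cite{RS}.

\begin{theorem}\label{th:unbounded}
Let $\mu$ have mean $0$, variance $1$ and finite moments of all orders. If $\omega(\delta)\asymp\delta^\alpha$ as $\delta\to0$, with $0<\alpha\le2$, then $\cR_T^*(\mu)=T^{-\alpha\kappa+o(1)}$.
\end{theorem}

These three theorems are proved in Appendices~\ref{app:upper} to~\ref{app:unbounded}.

\begin{example}
The Hellinger modulus of the usual laws, taken here in standardized form, is classical, see \cite[Chapters~V and~VI]{IH}. Theorem~\ref{th:lower} gives the following orders.
\[
\begin{array}{lll}
\mu&\omega(\delta)&\cR_T^*(\mu)\\\hline
\text{Beta}(a,a),\ a>2&\delta^2&T^{-2\beta/(2\beta+1)}\\
\text{triangular}&\delta^2\log(1/\delta)&T^{-2\beta/(2\beta+1)}(\log T)^{1/(2\beta+1)}\\
\text{uniform}&\delta&T^{-\beta/(\beta+1)}\\
\text{Beta}(a,a),\ a<2&\delta^a&T^{-a\beta/(a\beta+1)}+T^{-a}
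\end{array}
\]
Up to a factor $T^{o(1)}$, the Gaussian and Laplace laws fall in the first line, the exponential law in the third, and the gamma law of shape $a<2$ in the fourth.
\end{example}

\section{Application to TVARMA processes}\label{sec:arma}

Consider the time varying ARMA equation
\begin{equation}\label{eq:arma}
X_t=\sum_{j=1}^p\theta_j(t/T)X_{t-j}+\sum_{k=0}^q\varphi_k(t/T)\xi_{t-k}\;,\qquad t\in\Z\;.
\end{equation}
Given $R_0>1$ and $\rho,\varphi_-\in(0,1)$, we assume the following.
\begin{itemize}
\item[\textsf{(M)}] All $\theta_j$ and $\varphi_k$ belong to $\Lambda(\beta,R_0)$. For all $u$, the polynomial $\theta(z;u)=1-\sum_j\theta_j(u)z^j$ has no zero in $\{|z|<1/\rho\}$, and $\varphi(z;u)=\sum_k\varphi_k(u)z^k$ has modulus at least $\varphi_-$ on $\{|z|=1\}$.
\end{itemize}
The case $q=0$ is the TVAR model of \cite[Section~4]{RS}. For $q\ge1$, the zeros of $\varphi$ may lie on both sides of the unit circle.

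\begin{corollary}
For large $T$, the upper bounds of Theorems~\ref{th:upper} and~\ref{th:unknown} hold uniformly over the stable solutions of \eqref{eq:arma} under \textsf{(M)}. Suppose moreover that $q\ge2$, that $\mu$ satisfies \textsf{(I)} and \textsf{(D)}, and that $\omega(\delta)=O(\delta)$. Then the minimax risk over these solutions is of order $r_T(\mu,\beta)$.
\end{corollary}

\begin{proof}
Let $F(u)$ be the companion matrix of $\theta(\cdot;u)$. By \cite[Proposition~1 and its proof]{GRS}, there are $K>0$ and $\rho_1<1$ such that $\|F(t/T)\cdots F((t-i+1)/T)\|\le K\rho_1^i$ for all $t$ and $i$, all large $T$ and all coefficients satisfying \textsf{(M)}. This includes constant coefficients. Let $c_{t,T}(i)$ be the top left entry of this product. The stable solution has the filter
\[
a_{t,T}(j)=\sum_{0\le k\le\min(j,q)}c_{t,T}(j-k)\,\varphi_k((t-j+k)/T)\;.
\]
Let $a_j(u)$ be the $j$-th Taylor coefficient of $\varphi(\cdot;u)/\theta(\cdot;u)$. Replacing the factors by their values at $t/T$, one at a time, gives $|a_{t,T}(j)-a_j(t/T)|\le C(1+j)^2\rho_1^jT^{-\beta_1}$. Cauchy's formula on the circle of radius $\rho^{-1/2}$ gives $a_j\in\Lambda(\beta,C\rho^{j/2})$. Hence \eqref{eq:class} holds for any $r$, with suitable $R$ and $f_-$.

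If $\omega(\delta)=O(\delta)$, the coefficient $b$ used in the proof of Theorem~\ref{th:lower} is at least of order $T^{-\beta/(\beta+1)}$, which is much larger than $T^{-\beta_1}$. That proof then uses only the second construction of Proposition~\ref{prop:two}. After a shift of the noise by two steps, and with $C_2$ large enough, the processes of this construction satisfy \eqref{eq:arma} and \textsf{(M)}.
\end{proof}

With uniform innovations, allowing two moving average terms in the TVAR model thus slows the minimax rate down to $T^{-\beta/(\beta+1)}$.

\appendix

\section{Useful lemmas}\label{app:lemmas}

In this appendix $\mu$ satisfies \textsf{(I)}, and the constants $C$ are absolute unless otherwise stated. Set
\[
\iota(\tau)=\tau^2I(\xi+\tau Z)=\E\big[\E[Z\mid\xi+\tau Z]^2\big]\le1\;.
\]
We use the integrated de Bruijn identity (see \cite{Bar}),
\begin{equation}\label{eq:debruijn}
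\Delta(\delta)=\int_0^\delta\iota(\tau)\,\frac{\rmd\tau}\tau\;.
\end{equation}
The function $\tau\mapsto I(\xi+\tau Z)$ is continuous and non-increasing, and it is at least $(1+\tau^2)^{-1}$ by the Cram\'er--Rao bound. Hence, for $x\ge1$,
\begin{equation}\label{eq:basic}
\iota(\delta)\le2\Delta(\delta)\;,\qquad\Delta(x\delta)\le x^2\Delta(\delta)\;,\qquad\Delta(\delta)\ge\delta^2/4\ \text{ if }\delta\le1\;.
\end{equation}
The triangle inequality for $H$ gives $\omega(x\delta)\le(1+x)^2\omega(\delta)$ for $x\ge0$.

\begin{lemma}\label{lem:sym}
Let $N,N'$ be i.i.d.\ and independent of $\xi$. If $F(N)$ is centred and square integrable, then
\[
\E\big[\E[F(N)\mid\xi+\tau N]^2\big]\le\omega(\tau)\,\E\big[(F(N)-F(N'))^2(1+|N-N'|)^2\big]\;.
\]
\end{lemma}

\begin{proof}
Assume first that $\mu$ has a density $p$. Put $U=\sqrt p(x-\tau N)$ and $U'=\sqrt p(x-\tau N')$. The left-hand side is $\int\E[F(N)U^2]^2/\E[U^2]\,\rmd x$. Moreover,
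\begin{align*}
\E[F(N)U^2]^2&=\tfrac14\E\big[(F(N)-F(N'))(U-U')(U+U')\big]^2\\
&\le\E\big[(F(N)-F(N'))^2(U-U')^2\big]\,\E[U^2]\;,
\end{align*}
and $\int(U-U')^2\rmd x\le\omega(\tau|N-N'|)$. This proves the bound.

In general, add to $\xi$ a Gaussian variable of small variance, which does not increase $\omega$, and let this variance tend to $0$. The bound passes to the limit because its left-hand side is the supremum of $\E[2F(N)\Psi(\xi+\tau N)-\Psi^2(\xi+\tau N)]$ over bounded continuous $\Psi$.
\end{proof}

\begin{lemma}\label{lem:affine}
Let $0<\tau\le1/2$, $|v|\le\tau/B$ and $\eta\in\R$. Then
\[
\KL(\xi,\xi+\sqrt2\tau Z)\le\Delta(\tau)\;,\qquad H^2((1+v)\xi+\eta,\xi)\le C(1+\eta^2/\tau^2)\Delta(\tau)\;.
\]
\end{lemma}

\begin{proof}
We may assume $\Delta(\tau)<\infty$. Let $\bar p$ be the density of $\xi+\tau Z$. The density of $Y=\xi+\sqrt2\tau Z$ is $\E[\bar p(\cdot+\tau Z)]$. By convexity, $\KL(\xi,Y)\le-h(\xi)-\E\log\bar p(\xi+\tau Z)=\Delta(\tau)$.

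It follows that $H^2(\xi,Y)\le\Delta(\tau)$, so it suffices to prove the second bound with $Y$ in place of $\xi$. Let $u$ be the square root of the density of $Y$. By \eqref{eq:basic}, $\|u'\|_2^2=I(Y)/4\le\Delta(\tau)/(2\tau^2)$. The score of $Y$ is $-\E[Z\mid Y]/(\sqrt2\tau)$, and $|Y|>2B$ implies $|Y|\le2\sqrt2\tau|Z|$. Therefore $\|xu'\|_2^2\le4B^2\|u'\|_2^2+\E Z^4$. Differentiating along translations and dilations, we get
\[
H((1+v)Y+\eta,Y)\le|\eta|\,\|u'\|_2+|\log(1+v)|\,\big(\tfrac12+\|xu'\|_2\big)\;.
\]
We conclude with $\tau^2\le4\Delta(\tau)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moduli}]
The first inequality follows from Lemma~\ref{lem:affine} with $v=0$. Lemma~\ref{lem:sym} gives $\iota\le C\omega$, and the second inequality follows from \eqref{eq:debruijn}.
\end{proof}

Let $N$ be a standard Laplace variable. The score of $\mu_\tau$ is $-\E[\operatorname{sign}N\mid\xi+\tau N]/\tau$, and $H^2(\mu,\mu_\tau)\le\E\,\omega(\tau|N|)$ by convexity. So, for $\tau\le1/2$,
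\begin{equation}\label{eq:laplace}
H^2(\mu,\mu_\tau)+\tau^2I(\mu_\tau)\le C\Delta(\tau)\;.
\end{equation}

The next lemma is the main tool for both the upper and the lower bounds. Its first step is a variant of a standard comparison between $\KL$ and $H^2$, see \cite[Lemma~5]{BM}. Its last step starts from the likelihood formula of independent component analysis, see \cite{Car}.

\begin{lemma}\label{lem:kl}
Let $0<\tau\le1/2$, and let $q$ be a density such that $\mu_\tau\le Kq$. Let $\bm\xi\in\R^n$ have i.i.d.\ coordinates with law $\mu$. Let $M$ be an $n\times n$ matrix with $\|M\|\le\tau/B$, and let $\bm w$ be a random vector, independent of $\bm\xi$, with $\max_i\E\,\rme^{|w_i|/\tau}\le4$. Then
\[
\KL\big((\mathrm{Id}+M)\bm\xi+\bm w,\ q^{\otimes n}\big)\le C\sqrt K\,n\,\big(\Delta(\tau)+H^2(\mu,q)\big)\;.
\]
\end{lemma}

\begin{proof}
We may assume $\Delta(\tau)<\infty$, so that $h(\xi)$ is finite. We first show that densities $p_1$ and $q_1$ with $q_1\le K_1q$ satisfy
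\begin{equation}\label{eq:triangle}
\KL(p_1,q)\le3\KL(p_1,q_1)+8\sqrt{K_1}\,H^2(p_1,q)\;.
\end{equation}
Let $F=\sqrt{q_1/q}-1$. Then $\log(q_1/q)\le2F$, $F\le\sqrt{K_1}$ and $\int qF\le0$. Writing $p_1=(\sqrt{p_1}-\sqrt q)^2+2(\sqrt{p_1}-\sqrt q)\sqrt q+q$, we obtain
\[
\int p_1F\le\sqrt{K_1}H^2(p_1,q)+2H(p_1,q)H(q_1,q)\le(\sqrt{K_1}+3)H^2(p_1,q)+H^2(p_1,q_1)\;.
\]
Since $K_1\ge1$, this gives \eqref{eq:triangle}.

Next, fix $|v|\le\tau/B$ and $\eta\in\R$. Let $p_1$ and $q_1$ be the densities of $(1+v)\xi+\eta$ and $(1+v)(\xi+\sqrt2\tau Z)+\eta$. The density of $(1+v)\sqrt2\tau Z$ is at most $C$ times the Laplace density of scale $\tau$, and $|v\xi|\le\tau$. Hence $q_1\le C\rme^{|\eta|/\tau}\mu_\tau$. By \eqref{eq:triangle} and Lemma~\ref{lem:affine},
\begin{equation}\label{eq:one}
d(v,\eta):=\KL((1+v)\xi+\eta,q)\le C\sqrt K\,\rme^{|\eta|/\tau}\big(\Delta(\tau)+H^2(\mu,q)\big)\;.
\end{equation}

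Finally, the $i$-th coordinate of $\bm Y=(\mathrm{Id}+M)\bm\xi+\bm w$ is $(1+M_{ii})\xi_i+\eta_i$, where $\eta_i=w_i+\sum_{j\ne i}M_{ij}\xi_j$ is independent of $\xi_i$. Thus
\[
-\E\log q(Y_i)=h(\xi)+\log(1+M_{ii})+\E\,d(M_{ii},\eta_i)\;.
\]
Given $\bm w$, the entropy of $\bm Y$ is $nh(\xi)+\log\det(\mathrm{Id}+M)$. By convexity,
\[
\KL(\bm Y,q^{\otimes n})\le\sum_i\E\,d(M_{ii},\eta_i)+\sum_i\log(1+M_{ii})-\log\det(\mathrm{Id}+M)\;.
\]
The rows of $M$ have norm at most $\tau/B$, so Hoeffding's lemma gives $\E\,\rme^{|\eta_i|/\tau}\le16$. The eigenvalues of $M$ have modulus at most $\tau\le1/2$, so $\log\det(\mathrm{Id}+M)\ge\operatorname{tr}M-n\tau^2$. The result now follows from \eqref{eq:one} and \eqref{eq:basic}.
\end{proof}

The last two lemmas are standard, see \cite[Proposition~2.9]{DZ} and \cite{KT}. We prove them in the form needed here.

\begin{lemma}\label{lem:cov}
There is $T_0$, depending only on $\beta,r,R,f_-$, such that for $T\ge T_0$ and $\bm a\in\cA_T$ the covariance matrix $\Sigma$ of $(X_1,\dots,X_T)$ has all its eigenvalues at least $\pi f_-$.
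\end{lemma}

\begin{proof}
We have $|\Sigma_{st}|\le\Gamma_{s-t}$, where $\Gamma_l=4\sum_j\psi_j\psi_{j-l}$ is summable. Choose $n$ such that $\sum_l\Gamma_l\min(1,|l|/n)\le\pi f_-/2$. As $T\to\infty$, each submatrix of $\Sigma$ on at most $n$ consecutive indices is uniformly close to a Toeplitz matrix with some spectral density $f(u,\cdot)$. Its eigenvalues are then at least $3\pi f_-/2$. Apply this to the restrictions of $\bm x\in\R^T$ to all intervals of $\Z$ of length $n$, sum, and divide by $n$. We get
\[
\sum_{s,t}x_sx_t\Sigma_{st}(1-|s-t|/n)_+\ge\tfrac32\pi f_-\|\bm x\|^2\;.
\]
The left-hand side differs from $\bm x'\Sigma\bm x$ by at most $\pi f_-\|\bm x\|^2/2$.
\end{proof}

\begin{lemma}\label{lem:code}
If $F\in\Lambda(\beta,L)$ and $0<\varepsilon\le L$, there is $g\in\mathcal G$ such that
\[
\sup_{[0,1]}|F-g|\le C\varepsilon\;,\qquad\len(g)\le C\big((L/\varepsilon)^{1/\beta}+\log(3+|\log\varepsilon|)\big)\;,
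\]
where $C$ depends only on $\beta$.
\end{lemma}

\begin{proof}
Take $k=\lceil\beta\rceil-1$, $m=\lceil(L/\varepsilon)^{1/\beta}\rceil$, $2^{-\ell}\in(\varepsilon/2,\varepsilon]$ and $z_j=\lfloor2^\ell F(j/m)\rfloor$. On any interval of length $(k+1)/m$, the function $F$ is within $C\varepsilon$ of a Taylor polynomial of degree $k$. Hence the interpolation error is at most $C\varepsilon$, and the differences of order $k+1$ of $(z_j)$ are bounded by $C$. Moreover $|z_j|\le1+2L/\varepsilon$.
\end{proof}

\section{Upper bounds of the prediction risk}\label{app:upper}

From now on, $C$ and $c$ may depend on $\beta,r,R,f_-$ and $B$. The following observation, which can be read off the proofs, is used in Appendix~\ref{app:unbounded}. In the bound for $\widehat X^\mu$, in Proposition~\ref{prop:two} and in Corollary~\ref{cor:lower}, the constants $C$ and $1/c$ grow at most polynomially in $B$.

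\subsection{A general bound}

\begin{proposition}\label{prop:mix}
There is $C_1\ge1$, depending only on $\beta,r,R,f_-$, with the following property. Let $T\ge T_0$, $\delta\ge T^{-\beta_1}$ and $C_1B\delta\le\tau\le1/8$. If $q\in\mathcal Q$ and $\mu_\tau\le Kq$, then for all $\bm a\in\cA_T$ the excess risk of \eqref{eq:pred} is at most
\[
C\Big\{\sqrt K\big(\Delta(\tau)+H^2(\mu,q)\big)+\frac{\delta^{-1/\beta}+\len(q)}T\Big\}\;.
\]
\end{proposition}

\begin{proof}
Let $r'=r/(\beta+1)>1$ and $\varepsilon_j=R\delta(1+|j|)^{-r'}$, so that $(\psi_j/\varepsilon_j)^{1/\beta}=\delta^{-1/\beta}(1+|j|)^{-r'}$. Let $J$ be the largest integer with $\varepsilon_J\le\psi_J$. Then $J\le\delta^{-1/(\beta r')}\le T$. For $|j|\le J$, approximate $a_j$ by Lemma~\ref{lem:code} with accuracy $\varepsilon_j$, and set $g_j=0$ for $|j|>J$. The resulting candidate filter satisfies
\[
\len(\bm g)\le C\delta^{-1/\beta}\;,\qquad\sum_j\max_t|a_{t,T}(j)-g_j(t/T)|\le C_0\delta\;,
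\]
where $C_0$ does not depend on $B$.

Write $\bm X=(X_1,\dots,X_T)'=A\bm\xi$, where $A_{ti}=a_{t,T}(t-i)$ for $i\in\Z$. Set $\widetilde A_{ti}=g_{t-i}(t/T)$. Summing the norms of the diagonals gives $\|A-\widetilde A\|\le C_0\delta$. The nonzero columns of $\widetilde A$ have their indices in $W=\{1-J,\dots,T+J\}$. Let $P$ be the submatrix of $\widetilde A$ with columns in $W$, and take $C_1\ge2C_0/\sqrt{\pi f_-}$. By Lemma~\ref{lem:cov}, $P$ has a right inverse $P^+$ of norm at most $2/\sqrt{\pi f_-}$. Hence
\[
\bm X=P\big(\bm\xi_W+P^+(A-\widetilde A)\bm\xi\big)\;,\qquad\|P^+(A-\widetilde A)\|\le\tau/B\;.
\]
The vector in parentheses has the form $(\mathrm{Id}+M)\bm\xi_W+\bm w$, where $\bm w$ collects the innovations outside $W$. By Hoeffding's lemma, $\E\,\rme^{|w_i|/\tau}\le2\sqrt\rme\le4$. The law $Q_{\bm g,q}$ is the image of $q^{\otimes W}$ under $P$, and $\bar Q\ge\rme^{-\len(\bm g)-\len(q)}Q_{\bm g,q}$. Lemma~\ref{lem:kl} and the data processing inequality give
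\[
\KL(\bm X,\bar Q)\le C\sqrt K\,T\big(\Delta(\tau)+H^2(\mu,q)\big)+C\delta^{-1/\beta}+\len(q)\;.
\]

Let $d_t$ be the divergence between the true conditional law of $X_t$ given the past and $\bar Q_t$. By Pinsker's inequality, the predictor \eqref{eq:pred} differs from $X_t^*$ by at most
\[
\bar X_{t-1}\sqrt{2d_t}+\E[\bar X_t-\bar X_{t-1}\mid X_1,\dots,X_{t-1}]\;.
\]
The chain rule gives $\sum_t\E d_t=\KL(\bm X,\bar Q)$. Since $\sum_t(\bar X_t-\bar X_{t-1})^2\le\bar X_T^2$ and $\bar X_T\le2B\sum_j\psi_j$, the result follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}
Fix $\delta\in[1/T,1]$, and let $\tau$ be the smallest integer power of $2$ not less than $C_1B\delta$. By \eqref{eq:basic}, $\Delta(\tau)\le C\Delta(\delta)$. Suppose that $T<T_0$, $\delta<T^{-\beta_1}$, $\tau>1/8$ or $\Delta(\tau)>1$. Then $\Delta(\delta)+\delta^{-1/\beta}/T\ge c$, and there is nothing to prove, because the risk is at most $C$. We exclude these cases. The bound for $\widehat X^\mu$ then follows from Proposition~\ref{prop:mix} with $q=\mu_\tau$, and from \eqref{eq:laplace}.

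For $\widetilde X$, let $p$ be the density of $\mu$ and let $n=\lceil2B\rceil$. Suppose that $\varepsilon\in[\tau/2,1]$ and $g\in\mathcal G$ satisfy
\begin{equation}\label{eq:bracket}
\|g^{[n]}-\sqrt p\|_2\le C\varepsilon\;,\qquad\sqrt{\mu_\tau}\le C\big(\max(g^{[n]},0)+\varepsilon\big)\ \text{ on }[-n,n]\;.
\end{equation}
For $|x|>n$, we have $\mu_\tau(x)\le(2\tau)^{-1}\rme^{-|x|/(2\tau)}\le C\tau^2\rme^{-2|x|}$. So the density $q$ defined by \eqref{eq:dens} with $2^{-\ell}\in(\varepsilon/2,\varepsilon]$ satisfies
\begin{equation}\label{eq:goodq}
\mu_\tau\le Cq\;,\qquad H(\mu,q)\le C\varepsilon\;,\qquad\len(q)\le\len(g)+C\log(2/\varepsilon)\;.
\end{equation}

We take $\varepsilon=\sqrt{\Delta(\tau)}$ and $u=\sqrt{\mu_\tau}$. Define $g$ by $k=0$, $m=\lceil2n/\tau\rceil$, the same $\ell$, and $z_i=\lfloor2^\ell u(-n+2ni/m)\rfloor$. Let $o_i$ be the oscillation of $u$ on the $i$-th cell. By the Cauchy--Schwarz inequality and \eqref{eq:laplace},
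\[
\sum_io_i^2\le\tau\|u'\|_2^2\le C\varepsilon^2/\tau\;.
\]
Together with $H(\mu,\mu_\tau)\le C\varepsilon$, this gives the first part of \eqref{eq:bracket}. The second part holds because $\log\mu_\tau$ is Lipschitz with constant $1/\tau$. Since $|z_{i+1}-z_i|\le1+2o_i/\varepsilon$ and $|z_0|\le C\tau^{-3/2}$, we have $\len(g)\le C/\tau$. Proposition~\ref{prop:mix} bounds the risk by $C\{\Delta(\delta)+(\delta^{-1/\beta}+\delta^{-1})/T\}$, as required.

\subsection{Upper bound in Theorem~\ref{th:unknown}}
Here the constants may also depend on $s$ and $L$. Let $s_1=\min(1,s)$, so that $\gamma=\min(s,\beta s_1)$. For $\mu\in\mathcal D(s,L,B)$, we have $|\sqrt p(x)-\sqrt p(y)|\le2L|x-y|^{s_1}$. Lemma~\ref{lem:moduli} and Minkowski's inequality then give
\begin{equation}\label{eq:holder}
\Delta(\tau)\le C\tau^{2s_1}\;,\qquad\sqrt{\mu_\tau}\le\sqrt p+C\tau^{s_1}\;.
\end{equation}
Define $\delta$ by $\delta^{s_1}=T^{-\gamma/(2\gamma+1)}$, and note that $\delta\ge T^{-\beta_1}$. Take $\tau=C_1B\delta$ and $\varepsilon=\tau^{s_1}$. For large $T$, Lemma~\ref{lem:code}, applied to $u\mapsto\sqrt p(2nu-n)$, provides $g$ satisfying \eqref{eq:bracket} with $\len(g)\le C\varepsilon^{-1/s}$. By \eqref{eq:goodq} and Proposition~\ref{prop:mix}, the risk of $\widetilde X$ is at most $C(\varepsilon^2+\varepsilon^{-1/\gamma}/T)\le CT^{-2\gamma/(2\gamma+1)}$.

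\section{Lower bounds of the prediction risk}\label{app:lower}

\subsection{Hiding the sign of a coefficient}
Let $\xi,\xi',\xi''$ be independent with law $\mu$, and let $S=\xi'-\xi''$. For $b>0$, define
\[
\Psi(x)=\E[S\mid\xi+bS=x]\;,\qquad G(b)=\E[\Psi^2(\xi+bS)]\;.
\]
Comparing with the linear regression of $S$ on $\xi+bS$, we get
\begin{equation}\label{eq:linear}
G(b)\ge\frac{4b^2}{1+2b^2}\ge3b^2\qquad\text{if }b^2\le1/6\;.
\end{equation}

\begin{proposition}\label{prop:two}
There is $c>0$ such that, for all $\mu$ satisfying \textsf{(I)}, $T\ge3$ and $0<b\le c$, we have $\cR_T^*(\mu)\ge c\,G(b)$ whenever
\[
b\le3^{-r}T^{-\beta_1}\qquad\text{or}\qquad T\,b^{1/\beta}\Delta(b)^2\le c\,G(b)\;.
\]
\end{proposition}

\begin{proof}
We use the processes $X_t=\xi_t+b_t(\xi_{t+1}-\xi_{t+2})$ of Example~\ref{ex:leak}, where now $|b_t|\le b$ and $(b_t)$ depends on independent uniform signs. It suffices to bound from below the risk averaged over the signs. Expectations include this average, and $X_t^*$ is conditional on the signs.

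Consider a time $t$ at which $b_{t-1}=\sigma b$, where $\sigma$ is one of the signs. Then $X_{t-1}=\xi_{t-1}+bS$ with $S=\sigma(\xi_t-\xi_{t+1})$. The map
\[
(\sigma,\xi_t,\xi_{t+1})\mapsto(-\sigma,\xi_{t+1},\xi_t)
\]
preserves the law of the triple and leaves $S$ unchanged. Writing $\Psi$ for $\Psi(X_{t-1})$ and $G$ for $G(b)$, we deduce that $\sigma$ is independent of $X_{t-1}$ and that
\begin{equation}\label{eq:swap}
\E[\sigma\xi_t\Psi]=\tfrac12\E[S\Psi]=\tfrac12G\;,\qquad|\E[\xi_{t+1}\Psi]|=\tfrac12|\E[(\xi_t+\xi_{t+1})\Psi]|\le\sqrt{G/2}\;.
\end{equation}

\emph{First construction.} Suppose that $b\le3^{-r}T^{-\beta_1}$. Take $b_{3i+1}=\sigma_ib$, and $b_t=0$ at all other times. Then \eqref{eq:class} holds with $a_0=1$ and $a_j=0$ for $j\neq0$. At $t=3i+2$, we have $X_t=\xi_t$, and $\sigma_i$ is independent of $(X_1,\dots,X_{t-1})$. Hence $\E[(X_t^*-\widehat X_t)\sigma_i\Psi]=G/2$ for any predictor with finite risk. By the Cauchy--Schwarz inequality, $\E[(X^*_t-\widehat X_t)^2]\ge G/4$.

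\emph{Second construction.} Suppose that the second condition holds and the first one fails. Let $n=\lceil C_2Tb^{1/\beta}\rceil$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[1/4,1/2]$, and supported in $[1/8,3/4]$. Take
\[
b_t=b\sum_{0\le i<\lfloor T/n\rfloor}\sigma_i\,\chi(t/n-i)\;.
\]
For $C_2$ large and then $c$ small, we have $16\le n\le T$. As a function of $t/T$, the coefficient $b_t$ has H\"older norm $O(b(T/n)^\beta)=O(C_2^{-\beta})$, so the filter belongs to $\cA_T$.

The successive blocks of $n$ observations, together with their signs, are independent, because $b_t$ vanishes at the last two times of each block. Earlier blocks therefore play no role in the conditional expectations below. We write the argument for the first block, with sign $\sigma$. Set $\tau=2Bb$ and $q=\mu_\tau$.

By Lemma~\ref{lem:kl} and \eqref{eq:laplace}, given $\sigma$, the divergence between $(X_1,\dots,X_n)$ and $q^{\otimes n}$ is at most $Cn\Delta(b)$. The law $q$ is centred, and any two laws satisfy $(\int x\,\rmd P-\int x\,\rmd Q)^2\le2H^2(P,Q)\int x^2\,\rmd(P+Q)$. The chain rule thus gives
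\[
\sum_{t\le n}\E[(X_t^*)^2]\le Cn\Delta(b)\;.
\]
At least $n/8$ times satisfy $b_{t-1}=b_t=\sigma b$, and half of them also satisfy $\E[(X^*_t)^2]\le C\Delta(b)$. Fix such a time $t$. By \eqref{eq:swap} and \eqref{eq:linear},
\begin{equation}\label{eq:signal}
\E[X_t^*\sigma\Psi]=\E[X_t\sigma\Psi]\ge G/2-b\sqrt{G/2}\ge G/12\;.
\end{equation}

Let $\bm V=(X_1,\dots,X_{t-2})$. Given $(\sigma,\xi_{t-1},\xi_t,\xi_{t+1})$, this vector has the form considered in Lemma~\ref{lem:kl}, with $\|M\|\le2b$ and $|w_i|\le\tau$. Its conditional law is thus within divergence $Cn\Delta(b)$ of $q^{\otimes(t-2)}$. By convexity, the same holds given $(\sigma,X_{t-1})$. So, for almost every value of $X_{t-1}$, the conditional mutual information between $\sigma$ and $\bm V$ is at most $Cn\Delta(b)$. Let $\bar\sigma=\E[\sigma\mid\bm V,X_{t-1}]$. As $\sigma$ is uniform given $X_{t-1}$, Pinsker's inequality yields
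\[
\E[\bar\sigma^2\mid X_{t-1}]\le Cn\Delta(b)\qquad\text{a.s.}
\]
The variable $(\sigma-\bar\sigma)\Psi$ is orthogonal to $\widehat X_t$, and its second moment is at most $G$. With \eqref{eq:signal}, we obtain
\[
\|X_t^*-\widehat X_t\|_2\sqrt G\ge\frac G{12}-\|X^*_t\|_2\,\|\bar\sigma\Psi\|_2\ge\frac G{12}-C\sqrt{n\Delta(b)^2G}\;.
\]
For $c$ small, the right-hand side is at least $G/24$. The times so treated, over all blocks, form a fraction at least $1/32$ of $\{1,\dots,T\}$.
\end{proof}

\subsection{Comparison with the entropy increment}

\begin{lemma}\label{lem:gain}
There is an absolute constant $C$ such that, for $\tau>0$ and $0<\varepsilon\le1/(2B)$,
\[
G(\varepsilon\tau)\ge\varepsilon^2\big(\iota(\tau)-CB\varepsilon\,\omega(\tau)\big)\;.
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega(\tau)$, and let $\Pi$ be the conditional expectation given $\xi+\tau Z$. With $S$ independent of $(\xi,Z)$, define the centred variables
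\[
F_0=\E\big[\rme^{\varepsilon SZ-\varepsilon^2S^2/2}\mid Z\big]-1\;,\qquad F_1=\E\big[S\rme^{\varepsilon SZ-\varepsilon^2S^2/2}\mid Z\big]-2\varepsilon Z\;.
\]
Adding $\tau Z$ to $\xi+\varepsilon\tau S$ can only decrease the second moment of the conditional expectation of $S$. The Gaussian change of measure from $Z+\varepsilon S$ to $Z$ then gives
\[
G(\varepsilon\tau)\ge\E\big[\E[S\mid\xi+\tau(Z+\varepsilon S)]^2\big]=\E\Big[\frac{(2\varepsilon\Pi Z+\Pi F_1)^2}{1+\Pi F_0}\Big]\;.
\]
Since $|\varepsilon S|\le1$, $\E S=0$ and $\E S^2=2$, Taylor's formula yields $|F_0|\le C\varepsilon\rme^{2|Z|}$ and $|F_1|\le CB\varepsilon^2\rme^{2|Z|}$. By Lemma~\ref{lem:sym},
\[
\|\Pi F_0\|_2^2\le C\varepsilon^2\omega\;,\qquad\|\Pi F_1\|_2^2\le CB^2\varepsilon^4\omega\;,\qquad\|\Pi(Z^2-1)\|_2^2\le C\omega\;.
\]
The event $E=\{\Pi F_0>1\}$ thus has probability at most $C\varepsilon^2\omega$. As $(\Pi Z)^2\le1+\Pi(Z^2-1)$, we get $\E[(\Pi Z)^2\mathbf 1_E]\le C\varepsilon\omega$. Restrict the expectation above to the complement of $E$, and use $(x+y)^2\ge x^2/2-y^2$. This gives
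\[
G(\varepsilon\tau)\ge\varepsilon^2(\iota(\tau)-C\varepsilon\omega)-CB^2\varepsilon^4\omega\;,
\]
which implies the result.
\end{proof}

Set $\nu(\tau)=\iota(\tau)/\min(1,\Delta(\tau))$. By \eqref{eq:basic}, $\iota\le\nu\le2$.

\begin{corollary}\label{cor:lower}
There is $c>0$ such that, for all $\mu$ satisfying \textsf{(I)}, $T\ge3$ and $0<\tau\le1/2$, we have $\cR_T^*(\mu)\ge c\,\nu(\tau)^2\iota(\tau)$ whenever
\[
\text{\rm(a)}\ \ \tau\le T^{-\beta_1}\qquad\text{or}\qquad\text{\rm(b)}\ \ T\tau^{1/\beta}\Delta(\tau)^2\le c\,\nu(\tau)^2\iota(\tau)\;.
\]
\end{corollary}

\begin{proof}
We have $\omega\le C\min(1,\Delta)$. Take $\varepsilon=c_1\nu(\tau)$ and $b=\varepsilon\tau$. For $c_1$ small, we have $b\le3^{-r}\tau$, and Lemma~\ref{lem:gain} gives $G(b)\ge\varepsilon^2\iota(\tau)/2$. Now apply Proposition~\ref{prop:two}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
In this proof and the next, constants may depend on $\mu$. The upper bound is in Theorem~\ref{th:upper}. Since $\iota(x)/x^2$ is non-increasing, \textsf{(D)} and \eqref{eq:debruijn} give, for small $\tau$,
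\begin{equation}\label{eq:regular}
\Delta(\tau)\le\Delta(D\tau)-\Delta(\tau)\le D^2\iota(\tau)/2\;.
\end{equation}
Hence $\nu(\tau)^2\iota(\tau)\ge c\Delta(\tau)$. Let $\delta_T$ solve $\Delta(\delta)=\delta^{-1/\beta}/T$. Then $\delta_T\to0$ and $r_T(\mu,\beta)\le2\Delta(\max(\delta_T,1/T))$.

Case (a) of Corollary~\ref{cor:lower} gives $\cR^*_T(\mu)\ge c\Delta(1/T)$. For $\tau=c_2\delta_T$ with $c_2\le1$, we have $T\tau^{1/\beta}\Delta(\tau)\le c_2^{1/\beta}$. So case (b) applies if $c_2$ is small, and it gives $\cR_T^*(\mu)\ge c\Delta(\tau)\ge cc_2^2\Delta(\delta_T)$.

\subsection{Proof of Theorem~\ref{th:iff}}
If $\omega(\delta)=O(\delta^\alpha)$, then $\Delta(\delta)=O(\delta^\alpha)$, and we apply Theorem~\ref{th:upper} with $\delta=T^{-\kappa}$.

Conversely, suppose that $\cR_T^*(\mu)\le CT^{-\alpha\kappa}$. Case (a) of Corollary~\ref{cor:lower}, with $T=\lfloor\tau^{-1/\beta_1}\rfloor$, shows that for small $\tau$,
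\begin{equation}\label{eq:first}
\iota^3\le\nu^2\iota\le C\tau^{\alpha\kappa/\beta_1}\;,
\end{equation}
all functions being evaluated at $\tau$. By \eqref{eq:debruijn}, $\Delta$ is finite and tends to $0$ at $0$. For small $\tau$, we thus have $\nu=\tau\Delta'/\Delta$ and $y:=\nu^2\iota=\nu^3\Delta$. We claim that, for some $m\ge3$,
\begin{equation}\label{eq:ode}
\nu^m\Delta\le C\tau^\alpha\;.
\end{equation}
If $\kappa=1$, then $\beta_1=1$, and this is \eqref{eq:first} with $m=3$. Otherwise, take
\[
T=\big\lfloor\tau^{-1/\beta}\max(1,cy/\Delta^2)\big\rfloor\;,
\]
with $c$ as in Corollary~\ref{cor:lower}. Then (a) or (b) holds, so $y\le CT^{-\alpha\kappa}\le C(\tau^{1/\beta}\Delta^2/y)^{\alpha\kappa}$. Since $1/(\alpha\kappa)=1+1/(\alpha\beta)$, this reads $y^{2\alpha\beta+1}\le C\tau^\alpha\Delta^{2\alpha\beta}$, which is \eqref{eq:ode} with $m=3(2\alpha\beta+1)$.

Inequality \eqref{eq:ode} means that $(\Delta^{1/m})'\le C\tau^{\alpha/m-1}$. Integrating gives $\Delta(\tau)=O(\tau^\alpha)$, and so $\omega(\tau)=O(\tau^\alpha)$.

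For $\alpha=2$, the condition $\omega(\delta)=O(\delta^2)$ says that $\mu$ has a density $p$ and that the difference quotients of $\sqrt p$ are bounded in $L^2$. This is equivalent to finite Fisher information.

Finally, suppose that $\mu(\{x_0\})>0$, and let $F(z)=z\rme^{-z^2}$. Since $|F|\le1$,
\[
\sqrt{\iota(\tau)}\ge\E\big[ZF(Z+(\xi-x_0)/\tau)\big]\longrightarrow\mu(\{x_0\})\,\E[ZF(Z)]>0\qquad(\tau\to0)\;.
\]
Case (a) of Corollary~\ref{cor:lower} then bounds $\cR_T^*(\mu)$ away from $0$.

\subsection{Lower bound in Theorem~\ref{th:unknown}}
Let $p_0$ be a centred density with unit variance, supported in $[-2,2]$, equal to a constant $c_0>0$ on $[-1,1]$, and such that $\sqrt{p_0}$ is smooth. Let $\phi\ne0$ be smooth, supported in $[-1,1]$ and orthogonal to $1,x,x^2$. For small $\delta$, consider the points $x_k=20k\delta$ that lie in $[-1/2,1/2]$. For signs $\bm\sigma=(\sigma_k)$, set
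\[
p_{\bm\sigma}(x)=p_0(x)+\varepsilon\sum_k\sigma_k\,\phi((x-x_k)/\delta)\;,\qquad\varepsilon=c_3\delta^s\;.
\]
If $c_3$ is small and $L$ is large, both depending only on $s$, then $p_0$ and all the $p_{\bm\sigma}$ belong to $\mathcal D(s,L,2)$.

Let $\xi\sim p_{\bm\sigma}$, and let $Y$ be centred, independent of $\xi$ and bounded by $4$. For $|z|\le5$, the density of $\xi+\delta Y$ at $x_k+\delta z$ is $c_0+O(\varepsilon)$, and
\begin{equation}\label{eq:bump}
\E[Y\mid\xi+\delta Y=x_k+\delta z]=\frac{\varepsilon\sigma_k\,\E[Y\phi(z-Y)]}{c_0+O(\varepsilon)}\;.
\end{equation}
In both uses below, the law of $Y$ converges weakly as $\delta\to0$, uniformly in $\bm\sigma$, to that of a nonzero variable $Y_0$. The function $z\mapsto\E[Y_0\phi(z-Y_0)]$ is supported in $[-5,5]$. It is not identically zero, since its Fourier transform is a product of two nonzero entire functions. So there is a fixed interval $U\subset[-5,5]$ on which, for small $\delta$, the function $\E[Y\phi(z-Y)]$ has a fixed sign and modulus at least $c$.

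\emph{The term $\beta s_1$.} If $s<1$, take $\mu=p_{\bm\sigma}$ for any $\bm\sigma$. Then \eqref{eq:bump} with $Y=S$ gives $G(\delta)\ge c\delta^{2s}$. If $s\ge1$, take $\mu=p_0$ and use \eqref{eq:linear}. In both cases $G(\delta)\ge c\delta^{2s_1}$, while $\Delta(\delta)\le C\delta^{2s_1}$ by \eqref{eq:holder}. Proposition~\ref{prop:two} applies with $b=\delta=c_4T^{-\beta/(2\beta s_1+1)}$ and $c_4$ small. It gives a risk at least $cT^{-2\beta s_1/(2\beta s_1+1)}$.

\emph{The term $s$.} We use Assouad's method. Take $\delta=T^{-1/(2s+1)}$ and $X_t=\sum_{j\ge0}\delta^j\xi_{t+j}$. This filter belongs to $\cA_T$ for large $T$, and $X_{t-1}=\xi_{t-1}+\delta X_t$. For $t\ge2$, observing the past is therefore equivalent to observing the independent variables $\xi_1,\dots,\xi_{t-2},X_{t-1}$. Moreover, $X_t^*=\E[X_t\mid X_{t-1}]$ is given by \eqref{eq:bump} with $Y=X_t$.

Let $\bm\sigma$ and $\bm\sigma'$ differ only at $k$. On the event $E_k=\{X_{t-1}\in x_k+\delta U\}$, the two best predictors differ by at least $c\varepsilon$, and both densities of $X_{t-1}$ exceed $c_0/2$. Since $H^2(p_{\bm\sigma},p_{\bm\sigma'})\le C\varepsilon^2\delta\le C/T$, Le Cam's inequality gives $\int\min(p_{\bm\sigma}^{\otimes(t-2)},p_{\bm\sigma'}^{\otimes(t-2)})\ge c$. The two values of $\E[(\widehat X_t-X^*_t)^2\mathbf 1_{E_k}]$ thus add up to at least $c\varepsilon^2\delta$. The events $E_k$ are disjoint, and their number is of order $1/\delta$. Averaging over $\bm\sigma$ and summing over $k$, we get a risk at least $c\varepsilon^2\ge cT^{-2s/(2s+1)}$.

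As $\gamma=\min(s,\beta s_1)$, the proof is complete.

\section{Proof of Theorem~\ref{th:unbounded}}\label{app:unbounded}

Fix a small $\epsilon>0$, and call a quantity \emph{negligible} if it is $O(T^{-N})$ for every $N$. Since $\omega(\delta)\to0$, the law $\mu$ has a density $p$. Let $\chi(x)=\min(1,(T^\epsilon+1-|x|)_+)$. Let $\mu'$ have a density proportional to $\chi^2p$, and let $\tilde\mu$ be its standardized version. For large $T$, the law $\tilde\mu$ satisfies \textsf{(I)} with $B=2T^\epsilon$. We mark its moduli with a tilde. In this appendix the constants do not depend on $T$, and powers of $B$ are written explicitly.

Since $\chi$ is $1$-Lipschitz, $\tilde\omega(\delta)\le C\delta^\alpha$, and hence $\tilde\Delta(\delta)\le C\delta^\alpha$ for $\delta\le1/2$. By the moment assumption, $H(\mu,\mu')$ is negligible. So are the coefficients $v$ and $\eta$ of the map $x\mapsto(1+v)x+\eta$ that sends $\tilde\mu$ to $\mu'$. Lemma~\ref{lem:affine} with $\tau=B|v|+|\eta|$ shows that $H(\mu,\tilde\mu)$ is negligible.

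We claim that the laws of $\bm X$ under $\mu$ and $\tilde\mu$ are at negligible total variation distance, uniformly in $\bm a\in\cA_T$. Fix $N\ge2$, and write $\bm X=\bm X^{(N)}+\bm\rho$, where $\bm\rho$ collects the innovations $\xi_i$ with $|i|>T^N$. The two laws of $\bm X^{(N)}$ are at negligible distance, and $\E\|\bm\rho\|^2\le CT^{1-N}$. By Lemma~\ref{lem:cov}, for large $T$, the columns of $A$ with indices in $\{-T,\dots,2T\}$ form a matrix with a right inverse of bounded norm. Adding $\bm\rho$ thus amounts to shifting each of these $3T+1$ innovations by at most $C\|\bm\rho\|$. Under either law,
\[
H^2(\bm X,\bm X^{(N)})\le CT\,\E\|\bm\rho\|^\alpha\le CT^{1+\alpha(1-N)/2}\;.
\]
The claim follows, since $N$ is arbitrary.

Now replace the target $X_t$ by its value clipped to $[-T,T]$. Under both laws, this changes $X_t^*$ by a negligible amount in $L^2$. For the clipped target it suffices to consider predictors with values in $[-T,T]$. Their mean square errors, and the infimum of these errors, differ under the two laws by at most $4T^2$ times the total variation distance. Hence $\cR_T^*(\mu)-\cR_T^*(\tilde\mu)$ is negligible.

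Theorem~\ref{th:upper} gives $\cR_T^*(\tilde\mu)\le CB^{m}T^{-\alpha\kappa}$, where $m$ does not depend on $\epsilon$. In the other direction, Lemma~\ref{lem:moduli} shows that $\tilde\Delta(\delta)\asymp\delta^\alpha$ uniformly over small $\delta\ge T^{-2}$. As in \eqref{eq:regular}, we deduce that $\tilde\iota(\delta)\asymp\delta^\alpha$ in this range. Corollary~\ref{cor:lower} therefore applies with $\tau=B^{-m'}T^{-\kappa}$, for some $m'$ that does not depend on $\epsilon$. Case (a) holds if $\kappa=1$, and case (b) holds otherwise. We get $\cR^*_T(\tilde\mu)\ge cB^{-m''}T^{-\alpha\kappa}$, again with $m''$ independent of $\epsilon$. Since $B=2T^\epsilon$ and $\epsilon$ is arbitrarily small, the theorem is proved.

\end{document}
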